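# Closed Forms of Interval Counterfactuals in Gaussian Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some variables of a nonsingular Gaussian linear structural equation model are known to lie in intervals. This paper asks whether the counterfactual mean and variance, as functions of the endpoints, have a closed form. We allow formulas built from elementary functions and normal distribution functions of dimension at most $m$, by finitely many compositions and solutions of nonsingular systems of equations. We find the least possible $m$ for every value of the model parameters. Split the interval-observed variables into the smallest mutually independent blocks. For a fixed linear plan, the least $m$ is the size of the largest block correlated with the counterfactual response. We also give the exact rule for the variance under the optimal linear plan. The proofs rest on two results about the normal distribution. First, a nonsingular $k$-variate normal distribution function that does not factorize has no such formula with $m<k$ on any open set. Second, the probability, means and covariances of a block truncated to a box are algebraically independent functions of the endpoints.

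## 1 INTRODUCTION

A counterfactual question combines evidence about what happened with a change that was not made. An engineer may ask: "These parts passed the checks on thickness and hardness. How much would their strength have varied if the furnace had been set by another rule?" The evidence here says only that each measurement fell between two limits. Eligibility criteria in medicine and income brackets in economics give evidence of the same kind.

For Gaussian linear models with point observations, Balke and Pearl (1995) obtained the counterfactual distribution explicitly. Cai and Kuroki (2005) treated interval observations and conditional plans, and found the linear plan of least variance. Kuroki (2017) allowed several treatments and more general evidence. The point formulas are rational in the population moments and the total effect. The interval formulas contain the moments of a truncated distribution, which are left unevaluated.

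With $k$ intervals, these moments can be written through $k$-variate normal distribution functions (Tallis, 1961; Kan and Robotti, 2017). Such functions have been reduced to other integrals (Plackett, 1954; Owen, 1956; Steck, 1958) and to systems of differential equations (Koyama and Takemura, 2015). In the negative direction, Liouville's theorem shows that the univariate function is not elementary (Rosenlicht, 1972). Singer et al. (1985) and Cherry (1985) extended Liouville's theory to formulas containing the error function. We know of no result that separates dimension $k$ from dimension $k-1$ in general.

In this paper, we ask how far the interval formulas of Cai and Kuroki can be simplified. One might hope that a sparse path diagram, such as a chain, needs only univariate or bivariate normal functions. We determine the exact dimension needed by a finite formula that is valid on an open set of endpoints. A chain with $k$ interval observations needs dimension $k$. This remains true if the formula may nest its functions, use variable correlations and solve equations.

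Section 2 defines the model and the permitted formulas. Section 3 proves the two results on the normal distribution (Theorems 1 and 2). Section 4 treats fixed plans (Theorem 3) and the optimal plan (Theorem 4).

The method builds on earlier ideas. Implicit definitions are studied through derivations obeying a chain rule in Wilkie (2008) and Jones et al. (2016). The linear independence argument in Section 3.1.2 follows Ax (1971), and connection forms are used for functional transcendence by Blázquez-Sanz et al. (2021). What we add is a commutator that detects the dimension of a normal integral, and its consequences.

## 2 LINEAR STRUCTURAL EQUATION MODEL

### 2.1 PLANS AND INTERVAL OBSERVATIONS

Let $G$ be a directed acyclic graph on a set $V$ of variables, with

$$V_i=\sum_{V_j\in \mathrm{pa}(V_i)}\alpha_{v_iv_j}V_j+\epsilon_{v_i}.$$

The disturbances are jointly normal with a nonsingular covariance matrix. All parameters are fixed, and no genericity is assumed.

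Let $X$ be a treatment, $Y$ a descendant of $X$, and $W$ a possibly empty vector of nondescendants. The total effect $\tau_{yx}$ is the sum, over directed paths from $X$ to $Y$, of the products of path coefficients. Replacing the equation of $X$ by the plan $X=x_0+aW$ gives the counterfactual response

$$Y^*=Y_0+\tau_{yx}(x_0+aW),\qquad Y_0=Y-\tau_{yx}X. \tag{1}$$

The evidence is $r_1\le R\le r_2$, where $R$ consists of distinct variables of $V$ and may include $X$ and $Y$. Each interval is either a half-line or a bounded interval of positive length. Its type is fixed, and the finite endpoints are independent variables, written together as $z$. The subscript $[r]$ denotes conditioning on the evidence. After shifts and sign changes, we may assume that $E(R)=0$ and that all upper endpoints are finite.

### DEFINITION 1 (BLOCK)

The graph of a symmetric matrix joins $i\ne j$ when its $(i,j)$ entry is nonzero. The matrix is *irreducible* if this graph is connected. The *blocks* of $R$ are the connected components of the graph of $\Sigma_{rr}$. □

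Different blocks are independent. A positive definite matrix is irreducible exactly when its inverse is.

Let $p_B$ be the probability that the variables of a block $B$ fall in their intervals. Put $D_i=\partial/\partial r_{1i}+\partial/\partial r_{2i}$, omitting terms for infinite endpoints, and define

$$g_B=(D_i\log p_B)_{i\in B},\qquad H_B=(D_iD_j\log p_B)_{i,j\in B}.$$

Let $U$ be a vector of affine functions of $V$, and let $C_B=\mathrm{cov}(U,R_B)$. Tilting the distribution by $e^{s'U}$ shifts the mean of $R_B$ by $C_B's$. Differentiating the conditional cumulant generating function, as in Tallis (1961), therefore gives

$$\mu_{u\cdot[r]}=\mu_u-\sum_B C_Bg_B,\qquad \Sigma_{uu\cdot[r]}=\Sigma_{uu}+\sum_B C_BH_BC_B'. \tag{2}$$

### 2.2 CLOSED FORMS

Fix a real point $z^0$, and let $L$ be the field of germs of meromorphic functions of $z$ at $z^0$. Our results hold for every $z^0$ in the relevant domain, so they apply on arbitrarily small open sets.

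Write $\Phi_j(u;\Gamma)$ for the distribution function of $N_j(0,\Gamma)$. Write $\Phi$ and $\phi$ for the standard univariate distribution function and density. The function $\Phi_j$ is holomorphic for $u\in\mathbb C^j$ and symmetric $\Gamma$ near a real positive definite matrix.

An *admissible argument* of $\Phi_j$ is a tuple $\xi=(u,\Gamma)$ of holomorphic germs, with $\Gamma$ symmetric and $\Gamma(z^0)$ real positive definite. We say that it has dimension $j$. An admissible argument of $\exp$ is any holomorphic germ, and has dimension $0$.

### DEFINITION 2 (CLOSED FORM)

A germ belongs to $\mathcal C_m$ if it is one of finitely many germs $y_1,\dots,y_n\in L$ satisfying $n$ equations with the following properties.

1. Each equation has the form $Q(z,y)=0$, $y_i=\exp(\xi)$, or $y_i=\Phi_j(\xi)$ with $1\le j\le m$. Here $Q$ is a complex polynomial, and $\xi$ is an admissible argument whose entries are among the $y$'s.
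2. The Jacobian determinant of the equations with respect to $y$, evaluated at these germs, is a nonzero element of $L$.

The *order* of a germ is the least $m$ for which it belongs to $\mathcal C_m$. □

Joining systems shows that $\mathcal C_m$ is a field. The definition covers arbitrary constants, roots, logarithms, trigonometric functions and nested expressions. For $m\ge1$ it also covers $\Phi^{-1}$. Integration and limits are not among the permitted operations.

We use three classical facts.

**(F1)** If finitely many elements of $L$ are algebraically independent over $\mathbb C(z)$, some derivation of $L$ vanishes on $\mathbb C(z)$ and takes any prescribed values on them (Lang, 2002, VIII.5).

**(F2)** Exponentials of real polynomials with pairwise nonconstant differences are linearly independent over $\mathbb C(z)$. This follows by comparing growth along a generic line. In particular, the exponential of a nonconstant real polynomial is transcendental over $\mathbb C(z)$.

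**(F3)** If $\ell$ is a nonconstant real affine function, then $\phi(\ell)$ and $\Phi(\ell)$ are algebraically independent over $\mathbb C(z)$. This follows from (F2) and the fact that $\Phi$ is not elementary (Rosenlicht, 1972).

## 3 NORMAL INTEGRALS

### 3.1 SEPARATION OF DIMENSIONS

An *affine integral of dimension $m$* is an expression $\Phi_m(h;\Gamma)$, where $\Gamma$ is a constant positive definite matrix and $h_1,\dots,h_m$ are real affine functions of $z$ with linearly independent linear parts. It is *irreducible* if $\Gamma$ is. Its *span* is the linear span of $h_1,\dots,h_m$ in the space of affine functions.

We show that irreducible affine integrals of dimension $m$ with different spans are algebraically independent over $\mathcal C_{m-1}$. The idea is to construct a derivation that annihilates given elements of $\mathcal C_{m-1}$ but not a chosen integral.

#### 3.1.1 DIFFERENTIAL EQUATIONS

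First regard $\xi=(u,\Gamma)$ as independent variables. For $S,T\subseteq[j]=\{1,\dots,j\}$, put

$$\partial_i=\frac{\partial}{\partial u_i},\qquad \partial_S=\prod_{i\in S}\partial_i,\qquad F_{S,T}=\partial_S\,\Phi_{|T|}(u_T;\Gamma_{TT}),$$

where $\Phi_0=1$. Call a matrix indexed by subsets *triangular* if its $(S,T)$ entry vanishes unless $S\subseteq T$. The matrix $F$ is triangular. Its diagonal entries are the marginal densities $\phi_S$, with $\phi_\emptyset=1$, so it has a triangular inverse.

For every $T$, the function $\Psi=\Phi_{|T|}(u_T;\Gamma_{TT})$ satisfies the heat equations (Plackett, 1954)

$$\frac{\partial\Psi}{\partial\gamma_{il}}=\partial_i\partial_l\Psi\quad(i<l),\qquad \frac{\partial\Psi}{\partial\gamma_{ii}}=\frac12\partial_i^2\Psi. \tag{3}$$

It is unchanged when the $i$th variable and its threshold are rescaled together. By (3), this gives

$$u_i\partial_i\Psi+\sum_l\gamma_{il}\partial_i\partial_l\Psi=0. \tag{4}$$

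Apply $\partial_{S\setminus\{i\}}$ to (4) for each $i\in S$, and invert $\Gamma_{SS}$. This expresses $\partial_l\partial_S\Psi$, for $l\in S$, through the functions $\partial_{\tilde S}\Psi$ with $\tilde S\supseteq S$. For $l\notin S$ the same is immediate. Using this twice handles the derivatives in (3). The coefficients do not depend on $T$, so

$$\frac{\partial F}{\partial\xi_b}=A_bF. \tag{5}$$

Each $A_b$ is triangular and rational, with products of principal minors of $\Gamma$ as denominators. This is a form of the system of Koyama and Takemura (2015). Since $F$ is invertible, equality of mixed derivatives gives

$$\frac{\partial A_b}{\partial \xi_c}+A_bA_c=\frac{\partial A_c}{\partial \xi_b}+A_cA_b. \tag{6}$$

In dimension $0$ we take the $1\times1$ matrices $F=e^\xi$ and $A=1$. They also satisfy (5) and (6).

#### 3.1.2 DERIVATIONS

Let $\mathrm{Der}$ be the $L$-vector space of all $\mathbb C$-linear derivations of $L$. They obey the chain rule for rational functions, but need not obey it for $\exp$ or $\Phi_j$. For an admissible argument $\xi$, we measure the failure by the triangular matrix $\Theta_\xi(\delta)$ defined by

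$$\delta F=A(\delta)F+F\,\Theta_\xi(\delta),\qquad A(\delta)=\sum_bA_b(\xi)\,\delta\xi_b, \tag{7}$$

where $F=F(\xi)$. The map $\Theta_\xi$ is $L$-linear and vanishes on each $\partial/\partial z_\nu$.

Equation (6) implies

$$A([\delta,\eta])=\delta A(\eta)-\eta A(\delta)-[A(\delta),A(\eta)].$$

Expanding $\delta\eta F-\eta\delta F$ by (7), we obtain

$$\Theta_\xi([\delta,\eta])=\delta\Theta_\xi(\eta)-\eta\Theta_\xi(\delta)+[\Theta_\xi(\delta),\Theta_\xi(\eta)]. \tag{8}$$

Fix a finite family $\mathcal X$ of admissible arguments. Let $\Omega$ be the complex span of the entries of the $\Theta_\xi$, $\xi\in\mathcal X$, regarded as maps $\mathrm{Der}\to L$.

We claim that a complex basis $\omega_1,\dots,\omega_n$ of $\Omega$ is linearly independent over $L$. Otherwise, take a shortest relation $\sum f_i\omega_i=0$, with one coefficient equal to $1$. For $D=\partial/\partial z_\nu$, equation (8) gives $D(\omega_i(\delta))=\omega_i([D,\delta])$. Applying $D$ to $\sum f_i\omega_i(\delta)=0$ thus yields the shorter relation $\sum(Df_i)\omega_i=0$. Hence every $f_i$ is constant, which is a contradiction.

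Consequently, a derivation can be chosen with any prescribed values $\omega_i(\delta)$. Subtracting $\sum_\nu(\delta z_\nu)\,\partial/\partial z_\nu$ keeps these values and makes $\delta z=0$. Put

$$\mathfrak g=\{\delta\in\mathrm{Der}:\ \delta z=0\text{ and }\omega(\delta)\in\mathbb C\text{ for all }\omega\in\Omega\}.$$

We have shown that *linearly independent elements of $\Omega$ remain independent as functionals on $\mathfrak g$*.

By (8), $\mathfrak g$ is a complex Lie algebra, and on it

$$\Theta_\xi([\delta,\eta])=[\Theta_\xi(\delta),\Theta_\xi(\eta)]\qquad(\xi\in\mathcal X). \tag{9}$$

Let $\mathfrak n=[\mathfrak g,\mathfrak g]$. For $\delta\in\mathfrak n$ and $\xi\in\mathcal X$, the matrix $\Theta_\xi(\delta)$ is a sum of commutators of triangular matrices. Its diagonal is therefore zero.

#### 3.1.3 UNIVARIATE INTEGRALS

Let $\Lambda$ be a finite set of nonconstant real affine functions, and suppose that $(\ell,1)\in\mathcal X$ for all $\ell\in\Lambda$. When $\delta z=0$,

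$$\Theta_{(\ell,1)}(\delta)=\begin{pmatrix}0&\alpha_\ell(\delta)\\0&\theta_\ell(\delta)\end{pmatrix},\qquad \theta_\ell(\delta)=\frac{\delta\phi(\ell)}{\phi(\ell)},\qquad \alpha_\ell(\delta)=\delta\Phi(\ell)-\Phi(\ell)\theta_\ell(\delta).$$

On $\mathfrak g$, equation (9) reads

$$\alpha_\ell([\delta,\eta])=\alpha_\ell(\delta)\theta_\ell(\eta)-\alpha_\ell(\eta)\theta_\ell(\delta). \tag{10}$$

Fix $\lambda\in\Lambda$. By (F1) and (F3), $\alpha_\lambda$ and $\theta_\lambda$ are linearly independent. By (10), some $\delta\in\mathfrak n$ then has $\alpha_\lambda(\delta)\ne0$.

If $\ell\ne\pm\lambda$, then $\ell^2-\lambda^2$ is nonconstant. Thus $\phi(\ell)/\phi(\lambda)$ is transcendental over $\mathbb C(z)$, and $\theta_\ell\ne\theta_\lambda$ by (F1). Choose $\eta\in\mathfrak g$ with $\theta_\ell(\eta)\ne\theta_\lambda(\eta)$ for all such $\ell$.

On $\mathfrak n$, the operator $J=[\,\cdot\,,\eta]$ multiplies the value of $\alpha_\ell$ by $\theta_\ell(\eta)$. Apply $\prod_{\ell\ne\pm\lambda}(J-\theta_\ell(\eta))$ to $\delta$ and rescale. Since every $\theta_\ell$ vanishes on $\mathfrak n$, we obtain $\delta_\lambda\in\mathfrak n$ with

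$$\delta_\lambda\Phi(\lambda)=1,\qquad \delta_\lambda\Phi(\ell)=0\quad(\ell\in\Lambda,\ \ell\ne\pm\lambda). \tag{11}$$

#### 3.1.4 MULTIVARIATE INTEGRALS

Let $f_1,\dots,f_n$ be irreducible affine integrals of dimension $m$ with pairwise different spans. Let $\mathcal E$ be a finite subset of $\mathcal C_{m-1}$.

The *residuals* of $\Phi_m(h;\Gamma)$ are the nonconstant affine functions

$$\ell_{i\mid S}=\frac{h_i-\Gamma_{iS}\Gamma_{SS}^{-1}h_S}{(\gamma_{ii}-\Gamma_{iS}\Gamma_{SS}^{-1}\Gamma_{Si})^{1/2}},\qquad i\notin S.$$

Let $\Lambda$ consist of the residuals of all the $f_s$. Let $\mathcal X$ contain the arguments of the $f_s$, the pairs $(\ell,1)$ for $\ell\in\Lambda$, and all arguments in systems defining the elements of $\mathcal E$.

Let $\xi$ be the argument of one of the $f_s$, and let $\delta\in\mathfrak n$. Then $\delta\xi=0$, so $\delta F=F\Theta_\xi(\delta)$. The diagonal of this equation gives $\delta\phi_S=0$. Since $F_{S,S\cup\{i\}}=\phi_S\Phi(\ell_{i\mid S})$, the entry $(S,S\cup\{i\})$ gives

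$$\Theta_\xi(\delta)_{S,S\cup\{i\}}=\delta\Phi(\ell_{i\mid S}). \tag{12}$$

Write $f_1=\Phi_m(h;\Gamma)$ and $K=\Gamma^{-1}$. The graph of $K$ is connected. Numbering its vertices by decreasing distance from a root, we may assume that each $i<m$ has a neighbour $l>i$. Put $\lambda_i=\ell_{i\mid[i-1]}$ and

$$\Delta=[\delta_{\lambda_1},[\delta_{\lambda_2},\dots,[\delta_{\lambda_{m-1}},\delta_{\lambda_m}]\dots]],$$

with $\Delta=\delta_{\lambda_1}$ if $m=1$.

In a product of $t$ triangular matrices with zero diagonal, the $(S,T)$ entry vanishes if $|T\setminus S|<t$. If $|T\setminus S|=t$, it involves only entries of the form (12). We use this three times.

*First, $\Delta$ annihilates $\mathcal E$.* By (9), $\Theta_\xi(\Delta)=0$ whenever $\xi\in\mathcal X$ has dimension less than $m$. By (5) and (7), $\Delta$ therefore obeys the chain rule in every equation defining an element of $\mathcal E$. Since $\Delta z=0$, the vector $\Delta y$ lies in the kernel of the Jacobian. Hence $\Delta y=0$.

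*Second, $\Delta f_s=0$ for $s\ne1$.* Otherwise $\Theta_\xi(\Delta)\neq0$ for the argument $\xi$ of $f_s$. By (11) and (12), every $\lambda_i$ is then a residual of $f_s$ up to sign. The $\lambda_i$ form a basis of the span of $f_1$, so the two spans coincide. This is a contradiction.

*Third, $\Delta f_1=1$.* For the argument $\xi$ of $f_1$, put

$$N_i=\Theta_\xi(\delta_{\lambda_i}),\qquad P_m=N_m,\qquad P_i=[N_i,P_{i+1}].$$

We show by downward induction that $(P_i)_{[i-1],[m]}=1$. The case $i=m$ follows from (11) and (12). For $i<m$ and $S=[i-1]$,

$$(P_i)_{S,[m]}=\sum_{l\ge i}(N_i)_{S,S\cup\{l\}}(P_{i+1})_{S\cup\{l\},[m]}-\sum_{l\ge i}(P_{i+1})_{S,[m]\setminus\{l\}}(N_i)_{[m]\setminus\{l\},[m]}.$$

The function $\lambda_i$ involves only $h_1,\dots,h_i$, whereas every $\ell_{l\mid\cdot}$ involves $h_l$. So all terms with $l>i$ vanish. The remaining term of the first sum is $1$.

The remaining term of the second sum concerns the residual

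$$\ell_{i\mid[m]\setminus\{i\}}=(Kh)_i/\sqrt{K_{ii}}.$$

It involves some $h_l$ with $l>i$, because $i$ has a later neighbour. It thus differs from $\pm\lambda_i$, and the term is zero. This completes the induction.

Hence the only nonzero entry of $\Theta_\xi(\Delta)=P_1$ is a $1$ at $(\emptyset,[m])$. It follows that $\Delta f_1=F_{\emptyset,\emptyset}=1$.

Finally, suppose that $Q(f_1,\dots,f_n)=0$, where $Q$ is a nonzero polynomial over $\mathcal C_{m-1}$ of least degree. Renumber so that $Q$ involves its first variable, and take its coefficients as $\mathcal E$. Applying $\Delta$ gives $(\partial Q/\partial f_1)(f_1,\dots,f_n)=0$, a nonzero relation of smaller degree. This contradiction proves the following.

### THEOREM 1 (SEPARATION OF DIMENSIONS)

Let $m\ge1$. Irreducible affine integrals of dimension $m$ with pairwise different spans are algebraically independent over $\mathcal C_{m-1}$. In particular, $\Phi_m(z;\Gamma)$ has order exactly $m$ for every irreducible positive definite $\Gamma$. □

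### 3.2 TRUNCATED MOMENTS

Next we show that the quantities $g_B$ and $H_B$ in (2) satisfy no polynomial relation. Consider one block of size $k$, with covariance matrix $\Sigma$, inverse $K$ and probability $p$. We first prove that the following family is algebraically independent over $\mathbb C$:

$$\text{the finite endpoints }z_\nu,\qquad p,\qquad \partial p/\partial z_\nu,\qquad D_iD_jp\quad(i<j). \tag{13}$$

These functions are analytic on a connected domain. A relation near $z^0$ would therefore hold throughout the domain.

#### 3.2.1 HALF-LINES

Let $p=\Phi_k(z;\Sigma)$. For each nonempty connected set $T$ in the graph of $K$, put

$$\Psi_T=\Phi_{|T|}\big(K_{TT}^{-1}(Kz)_T;\,K_{TT}^{-1}\big).$$

These are irreducible affine integrals with different spans. Applying Theorem 1 successively for $|T|=1,2,\dots$ shows that they are jointly algebraically independent over $\mathcal C_0$.

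Conditioning on $R_S=z_S$ gives

$$\partial_Sp=c_S\,e^{-q_S/2}\prod_T\Psi_T,\qquad q_S=z_S'\Sigma_{SS}^{-1}z_S.$$

Here $c_S>0$, and $T$ runs over the components of the graph of $K$ with $S$ deleted.

A monomial $\prod_{|S|\le2}(\partial_Sp)^{n_S}$ thus determines the quadratic form $\sum n_Sq_S$ and an exponent for each $\Psi_T$. By (F2), monomials for which these data differ are linearly independent over $\mathbb C(z)$. The data are linear in $(n_S)$. So it suffices to show that an integer vector $(n_S)$ with zero data is zero.

Fix $i\ne j$ and put $O=[k]\setminus\{i,j\}$. There are two cases.

1. Some component $T$ of $O$ is adjacent to both $i$ and $j$. Then $S=\{i,j\}$ is the only set of size at most two whose deletion leaves $T$ as a component. The exponent of $\Psi_T$ gives $n_{\{i,j\}}=0$.

2. No component of $O$ is adjacent to both. Connectedness then forces $K_{ij}\ne0$. The coefficient of $z_iz_j$ in $q_{\{i,j\}}$ is
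$$2(K_{ij}-K_{iO}K_{OO}^{-1}K_{Oj})=2K_{ij}.$$
No other $q_S$ with $|S|\le2$ contains $z_iz_j$, so again $n_{\{i,j\}}=0$.

The coefficient of $z_i^2$ now gives $n_{\{i\}}=0$. The exponent of $\Psi_{[k]}$ gives $n_\emptyset=0$. Hence (13) is algebraically independent for half-lines.

#### 3.2.2 BOUNDED INTERVALS

We add lower endpoints one at a time. Let $s$ be the new endpoint and $w=\partial p/\partial s$. Then $w$ never vanishes, and $|w|$ is bounded by a univariate normal density at $s$.

As $s\to-\infty$, the other members of (13) converge to their counterparts without this endpoint. Indeed, each difference is a signed sum of values of $\partial_S\Phi_k$ with one coordinate equal to $s$, and these tend to zero.

Write a supposed relation as $\sum s^bw^cQ_{bc}=0$, where the $Q_{bc}$ are polynomials in the other members. Among the nonzero $Q_{bc}$, take the least $c$ and then the greatest $b$. Divide by $s^bw^c$ and let $s\to-\infty$. Then $Q_{bc}$ is a relation for the preceding family, contrary to the induction hypothesis. Thus (13) is algebraically independent for all types of intervals.

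Now suppose that $t$ of the intervals are bounded. Consider a second family, consisting of their $2t$ endpoints, $p$, the entries of $g$, and the entries $H_{ij}$ with $i\le j$. Both families have $1+2t+k(k+3)/2$ members.

The second family generates all $D_ip$ and $D_iD_jp$ rationally. Summing (4) with signs over the vertices of the box gives

$$r_{1i}\frac{\partial p}{\partial r_{1i}}+r_{2i}\frac{\partial p}{\partial r_{2i}}=-\sum_j\sigma_{ij}D_iD_jp.$$

For a bounded interval, this equation and the value of $D_ip$ determine both endpoint derivatives rationally. For a half-line, the first term is absent and $\partial p/\partial r_{2i}=D_ip\neq0$, so the equation determines $r_{2i}$.

The field generated by the second family therefore contains (13). Comparing transcendence degrees shows that the second family is algebraically independent. Different blocks depend on disjoint sets of variables, so their families are jointly independent. We have proved the following.

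### THEOREM 2 (INDEPENDENCE OF TRUNCATED MOMENTS)

For each block $B$, take $p_B$, the entries of $g_B$, the entries of $H_B$ on and above the diagonal, and the endpoints of its bounded intervals. Together, these functions of $z$ are algebraically independent over $\mathbb C$. By (2), the same holds with $g_B$ and $H_B$ replaced by the conditional mean and covariance matrix of $R_B$. □

### 3.3 PROPERTIES

(I) All the inclusions $\mathcal C_{m-1}\subset\mathcal C_m$ are strict when $z$ has at least $m$ coordinates. For example, a bivariate normal distribution function with $0<|\rho|<1$ cannot be written through $\Phi$, $\Phi^{-1}$ and elementary functions. Markov structure or equal correlations do not lower the order of an irreducible integral.

(II) The condition on spans cannot simply be dropped. For a correlation matrix $\Gamma$,
$$\Phi_2(h;\Gamma)-\Phi_2(-h;\Gamma)=\Phi(h_1)+\Phi(h_2)-1.$$
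Special endpoints may also have simpler values, as in $\Phi_2(0;\Gamma)=1/4+\arcsin(\gamma_{12})/(2\pi)$.

(III) A block of size $k$ has at most $2k$ endpoints, but $k(k+3)/2$ means and covariances. For large $k$ these moments range over a set of much smaller dimension than their number. Theorem 2 shows that this set nevertheless lies in no algebraic hypersurface.

## 4 COUNTERFACTUAL ANALYSIS

### 4.1 FIXED PLAN

It remains to rule out cancellation of the highest-dimensional integrals in the counterfactual formulas.

Let $\mathcal B$ be a nonempty set of blocks, and let $B\in\mathcal B$ have the largest size, $m$. Each block probability is a signed sum of irreducible affine integrals, one for each finite vertex of its box. Different vertices and different blocks give different spans. By Theorem 1, the probabilities of the blocks of size $m$ in $\mathcal B$ are algebraically independent over $\mathcal C_{m-1}$. Let $\mathcal K\subseteq\mathcal C_m$ be the field they generate over $\mathcal C_{m-1}$.

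By (5), the first and second derivatives of a block probability are polynomial combinations of endpoints and terms $\partial_S\Phi_j$ with $S\ne\emptyset$. Each such term is a density times an integral of lower dimension. For blocks in $\mathcal B$, these derivatives thus belong to $\mathcal C_{m-1}$.

Consequently, $\mathcal K$ contains the entries of $g$ and $H$ for every block in $\mathcal B$. The formal derivative $\partial/\partial p_B$ on $\mathcal K$ annihilates $\mathcal C_{m-1}$ and the entries belonging to the other blocks, while

$$\frac{\partial g_B}{\partial p_B}=-\frac{g_B}{p_B},\qquad \frac{\partial H_B}{\partial p_B}=\frac{g_Bg_B'-H_B}{p_B}. \tag{14}$$

Let $c$ be a nonzero vector whose entries are constants or rational functions of the $H$'s. By Theorem 2, the entries of $g_B$ are algebraically independent over the field generated by the $H$'s. Hence

$$c'g_B\ne0,\qquad (c'g_B)^2-c'H_Bc\ne0\qquad\text{in }L. \tag{15}$$

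Take $U=Y^*$ in (2), and let $\mathcal B$ consist of the blocks correlated with $Y^*$. The counterfactual mean and variance belong to $\mathcal K$. By (14) and (15), with $c=C_B'$, their derivatives with respect to $p_B$ are nonzero. So neither belongs to $\mathcal C_{m-1}$, and we obtain the following.

### THEOREM 3 (FIXED PLAN)

Fix a plan $X=x_0+aW$. If no block is correlated with $Y^*$, the counterfactual mean and variance are constant in the endpoints. Otherwise each has order exactly

$$\max\{|B|:\ \mathrm{cov}(R_B,Y^*)\ne0\}.\qquad\square$$

### 4.2 OPTIMAL PLAN

Assume that $\tau_{yx}\ne0$. Put $U=(Y_0,W')'$ and $M=\Sigma_{uu\cdot[r]}$, and let $e$ be the first coordinate vector. By (1), the least variance over linear plans is

$$\check\sigma=\min_a\mathrm{var}(Y^*\mid r_1\le R\le r_2)=\frac1{e'M^{-1}e}.$$

This is the quantity in equation (22) of Cai and Kuroki (2005). The minimizing $a$ now depends on the endpoints, so one block can make another block relevant.

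### DEFINITION 3 (ACTIVE BLOCK)

A block $B$ is *active* if there are distinct blocks $B_1,\dots,B_s=B$ such that

$$\mathrm{cov}(R_{B_1},Y_0\mid W)\ne0,\qquad \mathrm{cov}(R_{B_i},R_{B_{i+1}}\mid Y_0,W)\ne0\quad(1\le i<s).$$

These covariances refer to the untruncated normal distribution. □

Put
$$d_B=C_B'\Sigma_{uu}^{-1}e,\qquad E_{B\tilde B}=C_B'\Sigma_{uu}^{-1}C_{\tilde B}.$$
Then $d_B$ is a positive multiple of $\mathrm{cov}(R_B,Y_0\mid W)$. Since different blocks are uncorrelated, $E_{B\tilde B}=-\mathrm{cov}(R_B,R_{\tilde B}\mid U)$ for $B\ne\tilde B$.

By Theorem 2, we may treat the $H_B$ as symmetric matrices of indeterminates. Expanding the inverse in (2) at $H=0$ gives

$$M^{-1}e=\Sigma_{uu}^{-1}e+\sum_{n\ge1}(-1)^n\sum_{B_1,\dots,B_n}\Sigma_{uu}^{-1}C_{B_n}H_{B_n}E_{B_nB_{n-1}}\cdots E_{B_2B_1}H_{B_1}d_{B_1}. \tag{16}$$

Every term containing an inactive block vanishes. We may therefore omit the inactive blocks from $M$ without changing the rational function $M^{-1}e$.

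For an active block $B$, we claim that $c=C_B'M^{-1}e$ is nonzero. Take a shortest sequence $B_1,\dots,B_s=B$ as in Definition 3. If $s=1$, the constant term of $c$ is $d_B\ne0$.

If $s>1$, set all the $H$'s to zero except $H_{B_1},\dots,H_{B_{s-1}}$. Since the sequence is shortest, the term of degree $s-1$ in $c$ is

$$(-1)^{s-1}E_{B_sB_{s-1}}H_{B_{s-1}}\cdots E_{B_2B_1}H_{B_1}d_{B_1}.$$

A real symmetric matrix can send a given nonzero real vector to any prescribed vector. We can thus choose the $H$'s successively so that this product is nonzero. This proves the claim.

Apply Section 4.1 with $\mathcal B$ the set of active blocks and $B$ a largest one. Then $1/\check\sigma\in\mathcal K$, and by (14) and (15),

$$\frac{\partial}{\partial p_B}\,\frac1{\check\sigma}=-\frac{(c'g_B)^2-c'H_Bc}{p_B}\ne0.$$

This gives the following.

### THEOREM 4 (OPTIMAL PLAN)

Suppose that $\tau_{yx}\ne0$. If no block is active, the variance under the optimal linear plan is constant in the endpoints. Otherwise its order is exactly the size of the largest active block. □

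### 4.3 PROPERTIES

(I) With independent disturbances, the order in Theorem 3 can be read from the diagram for almost all parameters and almost all $a$. Count each vertex as its own ancestor. Let $G^*$ be obtained from $G$ by replacing the arrows into $X$ with arrows from $W$, and let $\tau^*$ denote total effects in $G^*$. Then

$$\mathrm{cov}(R_i,R_j)=\sum_v\tau_{r_iv}\tau_{r_jv}\mathrm{var}(\epsilon_v),\qquad \mathrm{cov}(R_i,Y^*)=\sum_{v\ne X}\tau_{r_iv}\tau^*_{yv}\mathrm{var}(\epsilon_v).$$

Each polynomial is nonzero exactly when one of its summands is. Thus the blocks are the classes generated by having a common ancestor. A block counts exactly when some vertex other than $X$ is an ancestor of the block in $G$ and of $Y$ in $G^*$.

(II) Consider $R_1\to\cdots\to R_k\to Y\leftarrow X$, with independent disturbances and nonzero coefficients, under the plan $X=x_0$. With point observations, only $R_k$ matters and the formulas are rational. With interval observations, the mean and variance have order $k$.

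(III) Optimization can remove all normal integrals. Suppose that $\tau_{yx}\ne0$, that $W$ satisfies the back door criterion (Pearl, 2000), and that $R\subseteq W\cup\{X\}$. Then $\mathrm{cov}(R,Y_0\mid W)=0$, so no block is active.

(IV) Optimization can also raise the order. Consider

$$X\to Y\leftarrow Q_1\to R_0\leftarrow Q_2\to W\leftarrow R_k\leftarrow\cdots\leftarrow R_1,$$

again with independent disturbances and nonzero coefficients. The blocks are $\{R_0\}$ and $\{R_1,\dots,R_k\}$. Only the first is correlated with $Y_0$, so the variance under $X=x_0$ has order $1$. However, $\mathrm{cov}(R_0,Y_0\mid W)\neq0$ and
$$\mathrm{cov}(R_0,R_k\mid Y_0,W)=-\sigma_{r_0w}\sigma_{wr_k}/\sigma_{ww}\ne0.$$
Both blocks are active, and the optimal variance has order $k$.

(V) The interval formulas also need $\tau_{yx}$. Suppose that $R$ is a single block containing $X$, $Y$ and a back door set, and that all its intervals are bounded. One might seek a nonzero polynomial $Q$, common to all parameter values, with

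$$Q\big(\tau_{yx};\,r_1,r_2,p,\mu_{r\cdot[r]},\Sigma_{rr\cdot[r]}\big)=0.$$

If this holds for one model on an open set of endpoints, Theorem 2 shows that $t-\tau_{yx}$ divides $Q(t;\cdot)$. A given equation can therefore hold for only finitely many values of $\tau_{yx}$. No algebraic formula recovers the total effect from these quantities. Explicit estimators based on other moments do exist (Fischer et al., 2023).

## 5 DISCUSSION

This paper determined the least dimension of normal distribution functions needed to write the interval counterfactual formulas of Cai and Kuroki (2005) in closed form. The answer is the size of the largest relevant block, however sparse the diagram inside that block may be. The results concern exact finite formulas on open sets of endpoints. They place no restriction on numerical approximation or on formulas that contain further integrations.

Three questions remain. First, Theorem 1 does not classify the relations among integrals with the same span. Second, Theorem 2 stops at second moments, and the relations among higher moments remain to be described. Third, the proof uses the triangular system (5), so other disturbance distributions need a separate analysis.

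**REFERENCES**

Ax, J. (1971). On Schanuel's Conjectures, *Annals of Mathematics*, **93**, 252-268.

Balke, A. and Pearl, J. (1995). Counterfactuals and Policy Analysis in Structural Models, *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.4929.

Blázquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A Differential Approach to Ax-Schanuel, I. arXiv:2102.03384.

Cai, Z. and Kuroki, M. (2005). Counterfactual Reasoning in Linear Structural Equation Models, *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1376.

Cherry, G. W. (1985). Integration in Finite Terms with Special Functions: The Error Function, *Journal of Symbolic Computation*, **1**, 283-302.

Fischer, A., Gaunt, R. E. and Swan, Y. (2023). Stein's Method of Moments for Truncated Multivariate Distributions. arXiv:2312.09344.

Jones, G., Kirby, J. and Servi, T. (2016). Local Interdefinability of Weierstrass Elliptic Functions, *Journal of the Institute of Mathematics of Jussieu*, **15**, 673-691.

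Kan, R. and Robotti, C. (2017). On Moments of Folded and Truncated Multivariate Normal Distributions, *Journal of Computational and Graphical Statistics*, **26**, 930-934.

Koyama, T. and Takemura, A. (2015). Calculation of Orthant Probabilities by the Holonomic Gradient Method, *Japan Journal of Industrial and Applied Mathematics*, **32**, 187-204.

Kuroki, M. (2017). Counterfactual Reasoning with Disjunctive Knowledge in a Linear Structural Equation Model. arXiv:1707.09506.

Lang, S. (2002). *Algebra*, revised third edition, Springer.

Owen, D. B. (1956). Tables for Computing Bivariate Normal Probabilities, *Annals of Mathematical Statistics*, **27**, 1075-1090.

Pearl, J. (2000). *Causality: Models, Reasoning, and Inference*, Cambridge University Press.

Plackett, R. L. (1954). A Reduction Formula for Normal Multivariate Integrals, *Biometrika*, **41**, 351-360.

Rosenlicht, M. (1972). Integration in Finite Terms, *American Mathematical Monthly*, **79**, 963-972.

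Singer, M. F., Saunders, B. D. and Caviness, B. F. (1985). An Extension of Liouville's Theorem on Integration in Finite Terms, *SIAM Journal on Computing*, **14**, 966-990.

Steck, G. P. (1958). A Table for Computing Trivariate Normal Probabilities, *Annals of Mathematical Statistics*, **29**, 780-800.

Tallis, G. M. (1961). The Moment Generating Function of the Truncated Multi-normal Distribution, *Journal of the Royal Statistical Society, Series B*, **23**, 223-229.

Wilkie, A. J. (2008). Some Local Definability Theory for Holomorphic Functions, *Model Theory with Applications to Algebra and Analysis, Volume 1*, Cambridge University Press, 197-213.
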